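# Separation of Control and Scheduling under Denial-of-Service Attacks by an Adversary that Overhears Measurements and Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the co-design of control and scheduling for a linear Gaussian plant whose controller requests state estimates from a sensor over a jammed link. Lu and Quevedo showed that the two designs separate when the attacker hears only acknowledgments. We prove separation against an attacker that also hears the delivered packets, the inputs, and a linear copy of the sensor's measurements, either exact or in Gaussian noise. Such an attacker can jam precisely when the estimation error is large.

On every finite horizon, the zero-sum game has a saddle point among all randomized history-dependent strategies. In it, the controller applies the linear quadratic gain to the usual linear estimate, and the schedule ignores the values of the estimates. For the average cost, with the sensor's filter in steady state, such a saddle point with finite value exists if and only if $(1-\lambda_a)\rho^2<1$. Here $\lambda_a$ is the reception probability under attack and $\rho$ is the spectral radius of the plant. For the original attacker and $1\le\rho^2<1/(1-\lambda_a)$, a finite recursion and one scalar equation give an exact equilibrium in place of an $\epsilon$-equilibrium. Two examples show that the control law can be strictly suboptimal if the inputs are hidden from the attacker, or if the attacker knows more than the sensor.

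## 1 Introduction

Cyber-physical systems often close their feedback loops over wireless links, which exposes them to denial-of-service (DoS) attacks. An adversary that is close enough to jam a link may also be close enough to listen. It can then save its energy for the packets that the controller needs most, and a secure design should allow for this.

Zero-sum games are a standard model for such conflicts. Li *et al.* [2] studied a jamming game for remote estimation under energy constraints. Ding *et al.* [3] established stationary equilibria of a discounted game whose state is the time since the last reception. Gupta *et al.* [4] and Zhang and Vasconcelos [5] considered jammers that may sense the channel but do not observe the source. In closed loop, Huang *et al.* [6] gave the attacker the same observations as the defender, while Wang *et al.* [7] studied separation when the attack energy is i.i.d. and independent of the plant. Jammers that observe the state appear in [8, 9], where the actuation link is attacked and the controller also knows the state. The optimal control can then be nonlinear [9].

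The closest work is that of Lu and Quevedo [1]. Their controller chooses both the input and the transmission times, and their attacker hears the acknowledgments. They showed that control and scheduling can be designed separately. For the average cost, they gave a sufficient condition for an equilibrium and obtained an $\epsilon$-equilibrium of the scheduling game by truncation and discounting. Their argument relies on packet losses carrying no information about the state.

In this work the attacker may know every measurement of the sensor. Losses are then correlated with the estimation error, whose conditional law is no longer Gaussian. The input can also influence future attacks, as in the dual effect of state-based scheduling [10]. Hence the game no longer reduces to one on error covariances.

We cut time into cycles between receptions and show that the attacker has an optimal strategy that is even in a residual that does not depend on the inputs. Several ingredients come from earlier work. Removing the inputs from a triggering rule is due to Molin and Hirche [11], and the compatibility of symmetric triggers with a linear estimator is familiar from remote estimation [12]. We also use the sequence form of a game [13] and Dinkelbach's parametrization of a ratio [14].

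Our contributions are as follows.

1. We extend the separation theorem of [1] to attackers that hear the packets, the inputs and any linear Gaussian copy of the measurements (Theorem 1).
2. For the average cost in steady state, we construct an exact saddle point against all history-dependent strategies under the condition of [1], and show that this condition is necessary for a finite value (Theorem 2). Thus the stability threshold known for i.i.d. losses [15] is unaffected by this eavesdropping.
3. For the attacker of [1] and $\rho\ge1$, we solve the average cost game explicitly under the same condition (Theorem 3).
4. We show that Theorem 1 can fail if the inputs are hidden or if the attacker sees the true state (Proposition 1).

Section 2 describes the model. Section 3 formulates the game and establishes separation. Section 4 gives the explicit equilibrium, Section 5 contains the examples, and Section 6 concludes.

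## 2 Problem formulation

We write $|x|_M^2=x^\top Mx$ and $x_{0:k}=(x_0,\dots,x_k)$, which is empty if $k<0$. The spectral radius of $A$ is $\rho$.

### 2.1 System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
where $x_0\sim\mathcal N(0,\Pi_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$, with $\Pi_0\ge0$ and $Q,R>0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

At time $k$ the controller issues a transmission command $\nu_k\in\{0,1\}$ over a reliable link, and the attacker chooses whether to jam, $a_k\in\{0,1\}$. Reception is indicated by
$$\gamma_k=\nu_k\mathbf 1\{\theta_k\le\lambda-\Delta a_k\},\qquad \Delta=\lambda-\lambda_a, \tag{2}$$
where $0<\lambda_a<\lambda\le1$ and $\theta_k$ is uniform on $[0,1]$. The controller then chooses $u_k$. We put $\beta=1-\lambda_a$. The initial state and all noises, channel variables and random seeds are mutually independent.

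### 2.2 State estimation

The sensor knows the past inputs and runs the Kalman filter
$$\hat x^s_k=A\hat x^s_{k-1}+Bu_{k-1}+H_k\iota_k,\qquad \iota_k=y_k-C(A\hat x^s_{k-1}+Bu_{k-1}), \tag{3}$$
with Kalman gain $H_k$. The innovations $\iota_k$ and the errors $\tilde x_k=x_k-\hat x^s_k$ do not depend on the inputs. The innovations are independent zero-mean Gaussian vectors, and $\tilde x_k\sim\mathcal N(0,P^s_k)$ is independent of $\iota_{0:k}$ [16]. Let $\bar P$ be the steady-state value of $P_k^s$, and let $f(X)=AXA^\top+Q$.

A packet contains $\hat x^s_k$, so the controller observes $\mathcal I^c_k=\{\gamma_i,\gamma_i\hat x^s_i: i\le k\}$. Define the linear estimator
$$\bar x_k=A\hat x_{k-1}+Bu_{k-1},\qquad \hat x_k=\gamma_k\hat x^s_k+(1-\gamma_k)\bar x_k, \tag{4}$$
and the holding time $\tau_k=(1-\gamma_k)(\tau_{k-1}+1)$. We set $\gamma_{-1}=1$ and take all other variables with index $-1$ to be zero. The mismatch $e_k=\hat x^s_k-\bar x_k$ satisfies
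$$e_k=(1-\gamma_{k-1})Ae_{k-1}+H_k\iota_k,\qquad x_k-\hat x_k=\tilde x_k+(1-\gamma_k)e_k. \tag{5}$$
In particular, $e_k$ and $x_k-\hat x_k$ are square integrable whatever the players do. The controller is not required to use (4).

### 2.3 Model of the adversary

Fix a matrix $D$, a covariance $R_a\ge0$ and a delay $d\in\{0,1,\dots,\infty\}$. Before choosing $a_k$, the attacker observes
$$\mathcal I^a_k=\{z_{0:k},\ \nu_{0:k-d},\ u_{0:k-1},\ \mathcal I^c_{k-1}\},\qquad z_k=Dy_k+\eta_k, \tag{6}$$
where $\eta_k\sim\mathcal N(0,R_a)$. With $D=I$ and $R_a=0$ it knows $e_k$ exactly. With $d=0$ it reacts to the current command, and with $d=\infty$ it never hears the commands.

From (6) the attacker can compute the residual
$$r_k=z_k-DC\bar x_k=D\big((1-\gamma_{k-1})CAe_{k-1}+\iota_k\big)+\eta_k. \tag{7}$$

## 3 Co-design of control and scheduling

We first formulate the game and describe what happens between two receptions. We then prove separation for finite and infinite horizons.

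### 3.1 The partially observable game and its cycles

The players hold private seeds $\omega^c$ and $\omega^a$, each an i.i.d. uniform sequence. A controller strategy $\sigma^c$ gives $\nu_k$ as a Borel function of $(\omega^c,\mathcal I^c_{k-1})$, and $u_k$ as a Borel function of $(\omega^c,\mathcal I^c_k)$. An attack $\sigma^a$ gives $a_k$ as a Borel function of $(\omega^a,\mathcal I^a_k)$. The controller minimizes, and the attacker maximizes,
$$J_K(\sigma^c,\sigma^a)=\mathbb E\Big[\sum_{k=0}^{K-1}\big(|x_k|_W^2+|u_k|_U^2+c_s\nu_k-c_aa_k\big)+|x_K|_W^2\Big], \tag{8}$$
where $W,U>0$ and $c_s,c_a\ge0$. The value $+\infty$ is allowed.

By (3) and (6), all decisions and estimates up to time $k$ are functions of $\iota_{0:k}$, $\eta_{0:k}$, $\theta_{0:k}$ and the seeds. They are therefore independent of $\tilde x_k$. For all strategies and every $M\ge0$, (5) gives
$$\mathbb E|x_k-\hat x_k|_M^2=\operatorname{tr}(MP^s_k)+\mathbb E\big[(1-\gamma_k)|e_k|_M^2\big]. \tag{9}$$

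A *cycle* starts at time $t$ if $\gamma_{t-1}=1$, and it ends at the next reception. For $j\ge-1$, let
$$\mathcal E^t_j=\{\gamma_{t-1}=1,\ \gamma_t=\dots=\gamma_{t+j}=0\}.$$
Starting from $\varepsilon^t_{-1}=0$, define
$$\varepsilon^t_j=A\varepsilon^t_{j-1}+H_{t+j}\iota_{t+j},\qquad \zeta^t_j=D(CA\varepsilon^t_{j-1}+\iota_{t+j})+\eta_{t+j}.$$
These processes are jointly Gaussian, have zero mean, and do not depend on the strategies. On $\mathcal E^t_{j-1}$ we have $e_{t+j}=\varepsilon^t_j$ and $r_{t+j}=\zeta^t_j$.

Within a cycle, the players' choices are described as follows.

- A *schedule* is a binary sequence $b=(b_0,b_1,\dots)$. We write $\mu$ for a probability law on schedules and identify $b$ with its point mass.
- A *plan* $\pi$ is a family of Borel functions $\pi_j(\alpha_{0:j}\mid\zeta_{0:j},b_{0:j-d})\in[0,1]$, with $\alpha_i\in\{0,1\}$, such that $\sum_{\alpha_j}\pi_j=\pi_{j-1}$ and $\pi_{-1}=1$. It is executed by drawing the jamming decision $\alpha_j$ with probability $\pi_j/\pi_{j-1}$.
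- A plan is *even* if it is unchanged when $\zeta$ is replaced by $-\zeta$.

Under the expectation $\mathbb E^t_{\mu,\pi}$, the schedule $b\sim\mu$ is independent of the noises. Given both, $\alpha_{0:j}$ has law $\pi_j(\cdot\mid\zeta^t_{0:j},b_{0:j-d})$. The probability that the cycle survives step $j$, given these actions, is
$$L_j=\prod_{i=0}^j\big(1-b_i(\lambda-\Delta\alpha_i)\big),\qquad L_{-1}=1.$$

Finally, let $S_K=W$ and
$$\begin{aligned}\Lambda_k&=B^\top S_{k+1}B+U,& F_k&=\Lambda_k^{-1}B^\top S_{k+1}A,\\ M_k&=F_k^\top\Lambda_kF_k,& S_k&=A^\top S_{k+1}A+W-M_k.\end{aligned} \tag{10}$$

**Definition 1.** A controller strategy is *separated* if $u_k=-F_k\hat x_k$ and, in a cycle starting at $t$, it sets $\nu_{t+j}=b_j$, where $b$ is drawn from a fixed law $\mu^t$ using $\omega^c_t$. An attack is *even* if, in a cycle starting at $t$, it executes a fixed even plan $\pi^t$ on the residuals and commands of that cycle, using $\omega^a_k$ at time $k$.

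We need two cases:

- **Case A:** the attack is even and the controller is arbitrary.
- **Case C:** the controller is separated and the attack is arbitrary.

In either case, let $\mathcal F_t$ be generated by $\{\iota_i,\eta_i,\theta_i:i<t\}$, the whole seed of the arbitrary player, and the components of the other seed with index below $t$.

**Lemma 1.** *On $\{\gamma_{t-1}=1\}$ there is a pair $(\mu,\pi)$, determined by $\mathcal F_t$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E^t_i}\,\psi(\nu_{t+j},a_{t+j},e_{t+j})\mid\mathcal F_t\big]=\mathbb E^t_{\mu,\pi}\big[L_i\,\psi(b_j,\alpha_j,\varepsilon^t_j)\big]$$
*for all $j\ge0$, $i\in\{j-1,j\}$ and Borel $\psi$ of polynomial growth. In Case A, $\pi=\pi^t$ and $\mu$ is a point mass. In Case C, $\mu=\mu^t$.*

**Lemma 2.** *In Case A, $\mathbb E[x_k-\hat x_k\mid\omega^c,\mathcal I^c_k]=0$. Moreover,*
$$\mathbb E|x_k|^2\ge\operatorname{tr}P^s_k+\mathbb E\big[(1-\gamma_k)|e_k|^2\big]. \tag{11}$$

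**Proof.** Both lemmas are proved in Appendix A. ∎

### 3.2 Separation of scheduling and control

Set $V_K=0$. For $t=K-1,\dots,0$, define the cycle game
$$\begin{aligned}G_t(\mu,\pi)&=\mathbb E^t_{\mu,\pi}\sum_{j=0}^{K-t-1}\Big[L_{j-1}(c_sb_j-c_a\alpha_j)+L_j|\varepsilon^t_j|^2_{M_{t+j}}+(L_{j-1}-L_j)V_{t+j+1}\Big],\\ V_t&=\min_\mu\max_\pi G_t(\mu,\pi).\end{aligned} \tag{12}$$
Neither the input nor the estimate $\hat x_k$ appears in (12).

**Theorem 1.** *Let $K$ be finite and let $D$, $R_a$ and $d$ be arbitrary. Each game (12) has a saddle point $(\mu^t,\pi^t)$ with $\pi^t$ even. The corresponding separated strategy $\sigma^{c\star}$ and even attack $\sigma^{a\star}$ satisfy*
$$J_K(\sigma^{c\star},\sigma^a)\le J^0_K+V_0\le J_K(\sigma^c,\sigma^{a\star})\qquad\text{for all }\sigma^c,\sigma^a,$$
*where*
$$J^0_K=\operatorname{tr}(S_0\Pi_0)+\sum_{k<K}\operatorname{tr}(S_{k+1}Q+M_kP^s_k).$$
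*Thus $u_k=-F_k\hat x_k$, with the estimator (4) and a schedule that ignores the values of the estimates, is optimal.*

**Proof.** We first solve the cycle games. Identify plans that agree almost surely. Regard each function $\pi_j(\alpha_{0:j}\mid\cdot,b_{0:j-d})$ as an element of $L^2$ for the law of $\zeta^t_{0:j}$, with the weak topology. The constraints defining a plan are convex and closed, and each component is bounded. In the product topology, the plans therefore form a convex, compact, metrizable set, and the even plans form a closed subset.

For fixed $b$, the payoff $G_t$ is a finite linear combination of inner products of these components with the $L^2$ functions $1$ and $\mathbb E[|\varepsilon^t_j|^2_{M_{t+j}}\mid\zeta^t_{0:j}]$. So it is continuous and affine in $\pi$. It is also affine in the law of $b_{0:K-t-1}$, which ranges over a finite simplex.

A function on a product of compact convex sets that is continuous and affine in each argument has a saddle point [17]. Since $(\varepsilon^t,\zeta^t)$ and $(-\varepsilon^t,-\zeta^t)$ have the same law, a plan and its reflection in $\zeta$ have the same payoff against every $b$. Their average is even and has that payoff too. Hence $\pi^t$ can be chosen even.

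Next we relate (8) to (12). If $J_K<\infty$, all states and inputs are square integrable. By (1) and (5), this always holds in Case C. Completing the squares with (10) gives
$$J_K=\operatorname{tr}(S_0\Pi_0)+\sum_{k<K}\Big(\operatorname{tr}(S_{k+1}Q)+\mathbb E\big[|u_k+F_kx_k|^2_{\Lambda_k}+c_s\nu_k-c_aa_k\big]\Big).$$
Write $u_k+F_kx_k=(u_k+F_k\hat x_k)+F_k(x_k-\hat x_k)$. In Case A the two summands are orthogonal by Lemma 2. In Case C the first is zero. In both cases (9) yields
$$J_K=J^0_K+\sum_{k<K}\mathbb E\big[\ell_k+|u_k+F_k\hat x_k|^2_{\Lambda_k}\big],\qquad \ell_k=c_s\nu_k-c_aa_k+(1-\gamma_k)|e_k|^2_{M_k}. \tag{13}$$

Now let the attacker use $\sigma^{a\star}$. We claim that
$$\mathbb E\Big[\sum_{k=t}^{K-1}\ell_k\,\Big|\,\mathcal F_t\Big]\ge V_t\quad\text{on }\{\gamma_{t-1}=1\}. \tag{14}$$
This is trivial for $t=K$. Assume it for all starting times after $t$. The next cycle starts at $t+j+1$ on the event $\mathcal E^t_{j-1}\setminus\mathcal E^t_j\in\mathcal F_{t+j+1}$. By Lemma 1, this event has conditional probability $\mathbb E^t_{b,\pi^t}[L_{j-1}-L_j]$, where $b$ is determined by $\mathcal F_t$.

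Apply the induction hypothesis on these events, and Lemma 1 to the costs within the current cycle. The left side of (14) is then at least $G_t(b,\pi^t)\ge V_t$, which proves the claim.

If instead the controller uses $\sigma^{c\star}$, the same induction, with $G_t(\mu^t,\pi)\le V_t$, gives the reverse inequality in (14). Taking $t=0$ and using (13) proves both bounds. ∎

**Remark 1.** For $D=0$, $R_a=0$ and $d=\infty$, an even attack uses only the acknowledgments. Theorem 1 then gives a saddle point of the game in [1], and shows that hearing packets and inputs alone is worthless to the attacker. Hearing measurements can strictly increase the value (Section 5.2). For $D\ne0$, the law $\mu^t$ may correlate the commands within a cycle, and we do not claim that the holding time alone suffices for scheduling.

We turn to the average cost. As in [1], we assume that the filter is in steady state, that is, $\Pi_0=f(\bar P)$. Let $S,\Lambda,F,M$ be the stabilizing stationary solution of (10). Separated strategies now use the gain $F$. All cycles have the same Gaussian law, so we drop the superscript $t$. Put
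$$\Xi=f(\bar P)-\bar P,\qquad \Sigma_j=\operatorname{cov}(\varepsilon_j)=\sum_{i=0}^jA^i\Xi(A^i)^\top=f^{j+1}(\bar P)-\bar P,\qquad m_j=\operatorname{tr}(M\Sigma_j).$$
The sequence $m_j$ is nondecreasing, with limit $m_\infty\le\infty$.

The cost of a cycle up to step $n$, measured against a rate $g$, is
$$\Psi_n(\mu,\pi;g)=\mathbb E_{\mu,\pi}\sum_{j=0}^n\Big[L_{j-1}(c_sb_j-c_a\alpha_j-g)+L_j|\varepsilon_j|_M^2\Big].$$
Let $\mathcal B_N$ be the finite set of schedules with $b_j=1$ for all $j\ge N$.

**Theorem 2.** *Let $\Pi_0=f(\bar P)$, and let $D$, $R_a$ and $d$ be arbitrary.*

*(a) Suppose $\beta\rho^2<1$. With $\mu$ ranging over laws on $\mathcal B_N$, the equation $\min_\mu\max_\pi\Psi_\infty(\mu,\pi;g)=0$ has a unique root $g_N$. These roots are nonincreasing and converge to some $g^\star\ge0$. Put*
$$J^\star=\operatorname{tr}(SQ+M\bar P)+g^\star.$$
*There are a separated strategy $\sigma^{c\star}$ and an even attack $\sigma^{a\star}$, each using the same rule in every cycle, and a constant $\kappa$, such that*
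$$J_K(\sigma^{c\star},\sigma^a)\le KJ^\star+\kappa,\qquad J_K(\sigma^c,\sigma^{a\star})\ge KJ^\star-\kappa\sqrt K \tag{15}$$
*for all $K\ge1$, $\sigma^c$ and $\sigma^a$. Hence this pair is a saddle point with value $J^\star$ for both $\limsup J_K/K$ and $\liminf J_K/K$.*

*(b) If $\beta\rho^2\ge1$, permanent jamming gives $J_K/K\to\infty$ against every controller strategy.*

**Proof.** See Appendix B. ∎

## 4 Exact computation of the equilibrium

We now take $D=0$ and $d\ge1$, which covers the attacker of [1]. If failing to receive a packet costs $s$, the one-step game in the transmission probability $p$ and the jamming probability $q$ has payoff
$$T(p,q;s)=c_sp-c_aq+s\big(1-p(\lambda-\Delta q)\big).$$
Its slopes in $p$ and $q$ are $c_s-s(\lambda-\Delta q)$ and $\Delta sp-c_a$. Checking their signs shows that the first applicable line of
$$(p(s),q(s))=\begin{cases}(0,0),&\lambda s\le c_s,\\ (1,0),&\Delta s\le c_a,\\ \big(\frac{c_a}{\Delta s},\ \frac{\lambda-c_s/s}{\Delta}\big),&\lambda_as<c_s,\\ (1,1),&\text{otherwise}\end{cases} \tag{16}$$
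is a saddle point. That such stage games may lack a pure equilibrium was noted in [6]. Denote the value by $\varphi(s)$.

Suppose $\beta\rho^2<1$. Let $Y$ solve the Lyapunov equation $Y=\beta(M+A^\top YA)$, and put
$$\bar g=c_s+\operatorname{tr}(Y\Xi),\qquad N=\min\{j\ge0:m_j>\bar g+\lambda c_a/\Delta\},$$
$$\bar h_j(g)=\operatorname{tr}(Y\Sigma_j)+\frac{c_s-c_a-g+\beta\operatorname{tr}(Y\Xi)}{\lambda_a}.$$
For $g\in[0,\bar g]$, set $h_j(g)=\bar h_j(g)$ for $j\ge N$, and
$$h_j(g)=\varphi\big(m_j+h_{j+1}(g)\big)-g,\qquad j=N-1,\dots,0. \tag{17}$$

**Theorem 3.** *Suppose $\Pi_0=f(\bar P)$, $D=0$, $d\ge1$, $\rho\ge1$ and $\beta\rho^2<1$. Then $N$ is finite, and $g^\star$ is the unique zero in $[0,\bar g]$ of the continuous, strictly decreasing function $h_0$.*

*Let $s_j=m_j+h_{j+1}(g^\star)$. When $\tau_{k-1}=j$, let the controller request a transmission with probability $p(s_j)$ and the attacker jam with probability $q(s_j)$. With $u_k=-F\hat x_k$, these strategies satisfy (15).*

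*The sequence $s_j$ is nondecreasing, so the lines of (16) occur in order, some possibly being skipped. Both players act with probability one for $j\ge N$.*

**Proof.** See Appendix C. ∎

The root can be found by bisection, and there is no truncation or discounting error. For $\rho>1$ and the other data fixed, (22) below shows that $N$ grows at most logarithmically in $c_s+c_a$. Unlike the learning scheme of [1], the method requires $\lambda$ and $\lambda_a$ to be known.

## 5 Examples

### 5.1 Comparison with threshold policies

Take the setting of Theorem 3 with a scalar plant, $A=1$ and $MQ=7$. Let $\lambda=1$, $\lambda_a=1/2$, $c_s=12$ and $c_a=4$. Then $m_j=7(j+1)$, $\bar g=19$ and $N=3$.

At $g=14$, the recursion gives $h_j=7j+2$ for $j\ge1$, so $s_0=16$ and $\varphi(s_0)=14$. Thus $g^\star=14$. In the first step of a cycle both players toss a fair coin, and in later steps both act.

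Suppose instead that the controller waits $n$ steps and then transmits until it succeeds. If every transmission is jammed, a cycle has mean length $n+2$, and the average of $\ell_k$ is
$$7+\frac{16+7n(n+1)/2}{n+2}\ \ge\ \frac{44}{3}>14.$$
Every deterministic threshold schedule is therefore strictly suboptimal here.

### 5.2 Limits of separation

The model (6) lets the attacker hear the inputs, and lets it learn about the plant only through $y_k$. Neither feature can simply be removed.

**Proposition 1.** *Let $A=10$, $B=C=Q=R=W=1$, $U=0.01$, $\lambda=0.9$, $\lambda_a=0.4$ and $c_s=0$. Let $c_a=m/4$, where $m=M_{K-1}=100/1.01$, and let $z_k=y_k$. In each of the following games, some controller strategy has a strictly smaller worst-case cost than every strategy that uses $u_k=-F_k\hat x_k$ with the estimator (4):*

*(a) $K=2$, $\Pi_0=0$, and the inputs are removed from (6);*

*(b) $K=1$, $\Pi_0=1$, and $x_0$ is added to (6).*

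**Proof.** (a) Here $x_0=\hat x_0=0$, $y_1=u_0+\iota_1$, and $e_1=\iota_1/2=Z/\sqrt2$ with $Z$ standard normal. Whenever $u_1=-F_1\hat x_1$, completing the squares and using (9) gives
$$J_2=J^0_2+\Lambda_0\mathbb Eu_0^2+\mathbb E\big[(1-\gamma_1)me_1^2-c_a(a_0+a_1)\big].$$
If $\nu_1=1$ and $a_0=0$, the last expectation equals
$$\frac m{20}+\frac m4\,\mathbb E[a_1(Z^2-1)].$$
Put $\chi=\mathbb E(Z^2-1)^+=0.4839\ldots$

The law $u_0=-F_0\hat x_0=0$ reveals $Z$ through $y_1$. The attack $a_0=0$, $a_1=\mathbf 1\{|Z|>1\}$ then forces
$$J_2\ge J^0_2+m/20+m\chi/4,$$
since withholding the transmission can only decrease $\gamma_1$.

Now let the controller draw $u_0\sim\mathcal N(0,2)$ privately, always transmit, and use $u_1=-F_1\hat x_1$. Then $Z'=y_1/2$ is standard normal, and the attacker's conditional mean of $Z^2-1$ is $(Z'^2-1)/2$. Every attack therefore gives
$$J_2\le J^0_2+2\Lambda_0+m/20+m\chi/8.$$
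Since $\Lambda_0=101.01-m$, we have $2\Lambda_0<4.01<5.9<m\chi/8$. This proves (a).

(b) The variables $e=\hat x^s_0$ and $\tilde x=x_0-e$ are independent $\mathcal N(0,1/2)$. For $u_0=-(1-\delta)F_0\hat x_0$, completing the square gives
$$J_1=J'-\mathbb E[m\gamma_0\Theta_\delta+c_aa_0],\qquad \Theta_\delta=(1-\delta^2)e^2+2(1-\delta)e\tilde x,$$
where the constant $J'$ does not depend on the strategies. With $\nu_0=1$, the worst-case cost is $J'+\Upsilon(\delta)$, where
$$\Upsilon(\delta)=-\lambda m(1-\delta^2)/2+\mathbb E(\Delta m\Theta_\delta-c_a)^+.$$
Let $a^\circ=\mathbf 1\{\Delta m\Theta_0>c_a\}$. Dominated convergence gives $\Upsilon'(0)=-2\Delta m\,\mathbb E[e\tilde x\,a^\circ]$. Given $e\ne0$, the variable $a^\circ$ indicates an upper tail of the centered Gaussian variable $e\tilde x$. Hence $\Upsilon'(0)<0$, and $\Upsilon(\delta)<\Upsilon(0)$ for small $\delta>0$.

It remains to show that no schedule improves on $\Upsilon(0)$ when $\delta=0$. We have $\mathbb E\Theta_0^+\le\mathbb Ee^2+\mathbb E|e\tilde x|<0.82$, so
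$$\mathbb E[(\lambda-\Delta a^\circ)\Theta_0]>0.45-0.41>0.$$
The command $\nu_0$ is independent of $(e,\tilde x)$. Against $a^\circ$, the best choice is thus $\nu_0=1$, which costs $J'+\Upsilon(0)$. ∎

The computation in (a) also quantifies eavesdropping within the model (6). For the same data, $V_0=m/20\approx4.95$ when $D=0$, whereas $V_0=m/20+m\chi/4\approx16.93$ when $z_k=y_k$.

## 6 Conclusions

When the controller schedules, control and scheduling separate against an attacker that hears the packets, the inputs and a linear Gaussian copy of the measurements. In steady state, the average cost game has a saddle point of finite value exactly when $(1-\lambda_a)\rho^2<1$. For the attacker of [1] and $\rho\ge1$, that saddle point is explicit. The optimal controller remains unknown when the inputs can be hidden from an attacker that hears the measurements, or when the attacker has sensors of its own.

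## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** All observations and actions before time $t$ are $\mathcal F_t$-measurable. The variables $(\iota_i,\eta_i,\theta_i)_{i\ge t}$ and the remaining seed components are independent of $\mathcal F_t$.

Fix the variables generating $\mathcal F_t$, with $\gamma_{t-1}=1$, and run both strategies from time $t$ as if no packet were ever received again. Call the resulting commands $b_j$ and the jamming decisions $\alpha_j$. This fictitious run does not involve $\theta_t,\theta_{t+1},\dots$, and its residuals are $\zeta^t_j$. On $\mathcal E^t_{j-1}$ we have
$$(\nu_{t+j},a_{t+j},e_{t+j})=(b_j,\alpha_j,\varepsilon^t_j).$$

In Case A, the controller receives no new data in this run, so $b$ is a fixed sequence. The attacker executes $\pi^t$.

In Case C, $b\sim\mu^t$ is independent of the noises. By (4), the sequences $\bar x_{t+j}$ and $u_{t+j}$ are fixed in this run and do not depend on $b$. Since $z_{t+j}=\zeta^t_j+DC\bar x_{t+j}$, each $\alpha_j$ is a Borel function of $(\zeta^t_{0:j},b_{0:j-d})$. These functions define a $\{0,1\}$-valued plan.

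In both cases, integrating $\mathbf 1_{\mathcal E^t_i}$ over $\theta_t,\dots,\theta_{t+i}$ gives $L_i$ by (2). ∎

**Proof of Lemma 2.** The events $\mathcal E^t_{k-t}$, $0\le t\le k$, partition $\{\gamma_k=0\}$. On $\mathcal E^t_{k-t}$, a bounded function of $(\omega^c,\mathcal I^c_k)$ agrees with a bounded $\mathcal F_t$-measurable variable. By Lemma 1, on $\{\gamma_{t-1}=1\}$,
$$\mathbb E[\mathbf 1_{\mathcal E^t_{k-t}}e_k\mid\mathcal F_t]=\mathbb E^t_{b,\pi^t}[L_{k-t}\,\varepsilon^t_{k-t}].$$
After averaging over $\alpha$, the factor $L_{k-t}$ is an even function of $\zeta^t$. The right side thus vanishes by the symmetry of $(\varepsilon^t,\zeta^t)$. Hence $\mathbb E[(1-\gamma_k)e_k\mid\omega^c,\mathcal I^c_k]=0$.

The first claim follows from (5) and the independence of $\tilde x_k$. If $\mathbb E|x_k|^2<\infty$, then $\hat x_k$ is square integrable and orthogonal to $x_k-\hat x_k$, so (9) gives (11). Otherwise (11) is trivial. ∎

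## Appendix B. Proof of Theorem 2

Below, $\kappa$ denotes constants that depend only on the problem data and may change from line to line. Under a general schedule a cycle need not end, so we work with bounds on partial cycles.

**Lemma 3.** *If $\beta\rho^2<1$, the roots $g_N$ have the properties stated in Theorem 2. Moreover, there are a law $\mu^\star$ and an even plan $\pi^\star$ such that, for all $n$, $\pi$ and $b$,*
$$\Psi_n(\mu^\star,\pi;g^\star)\le\kappa\,\mathbb E_{\mu^\star,\pi}L_n, \tag{18}$$
$$\Psi_n(b,\pi^\star;g^\star)\ge-\kappa\,\mathbb E_{b,\pi^\star}\big[L_n(1+|\varepsilon_n|^2)\big]. \tag{19}$$

**Proof.** The hypothesis implies $\sum_i\beta^i\|A^i\|^2<\infty$ and $\sum_i\beta^im_i<\infty$. Since $(L_n,\varepsilon_n)$ is independent of later innovations, for $i\ge1$ we have
$$\mathbb E_{b,\pi}\big[L_n|\varepsilon_{n+i}|_M^2\big]=\mathbb E_{b,\pi}\big[L_n(|A^i\varepsilon_n|_M^2+m_{i-1})\big]. \tag{20}$$

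*Restricted games.* For $b\in\mathcal B_N$ and $j\ge N$, we have $L_{j-1}\le\beta^{j-N}$. The series $\Psi_\infty(b,\pi;g)$ therefore converges absolutely and uniformly in $\pi$, and it is continuous and affine in $\pi$. As in Theorem 1, the game restricted to $\mathcal B_N$ has a saddle point with an even plan. Call its value $\Phi_N(g)$.

Since $1\le\sum_jL_{j-1}\le N+1/\lambda_a$, the function $\Phi_N$ is Lipschitz and decreases at rate at least one. The plan that never jams shows that $\Phi_N(0)\ge0$. Also $\Phi_{N+1}\le\Phi_N$, because $\mathcal B_N\subset\mathcal B_{N+1}$. Hence the roots exist, are unique, and satisfy $g_N\ge g_{N+1}\ge0$.

Choose saddle points $(\mu^{(N)},\pi^{(N)})$ with even plans, so that
$$\Psi_\infty(\mu^{(N)},\pi;g_N)\le0\le\Psi_\infty(b,\pi^{(N)};g_N)\qquad\text{for all }\pi\text{ and }b\in\mathcal B_N. \tag{21}$$
By compactness, along a subsequence $\pi^{(N)}$ converges to an even plan $\pi^\star$, and $\mu^{(N)}$ converges weakly to a law $\mu^\circ$ on $\{0,1\}^{\mathbb N}$.

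*Proof of (19).* Passing to the limit in (21) gives $\Psi_\infty(b',\pi^\star;g^\star)\ge0$ for every $b'\in\bigcup_N\mathcal B_N$. Given $b$ and $n$, take $b'=(b_0,\dots,b_n,1,1,\dots)$. This leaves the terms with $j\le n$ unchanged and ensures $L_{n+i}\le\beta^iL_n$. By (20) and $c_a,g^\star\ge0$, the remaining terms sum to at most
$$\sum_{i\ge1}\mathbb E_{b,\pi^\star}\Big[L_n\big(\beta^{i-1}c_s+\beta^i|A^i\varepsilon_n|_M^2+\beta^im_{i-1}\big)\Big]\le\kappa\,\mathbb E_{b,\pi^\star}\big[L_n(1+|\varepsilon_n|^2)\big].$$
This proves (19).

*Proof of (18).* If $g^\star\ge m_\infty$, let $\mu^\star$ never transmit. Then $\Psi_n\le\sum_{j\le n}(m_j-g^\star)\le0$.

Otherwise set $\mu^\star=\mu^\circ$. Fix $\hat g\in(g^\star,m_\infty)$ and take $N$ so large that $g_N\le\hat g$. Given $\pi$ and $n$, let $\pi'$ follow $\pi$ through step $n$ and never jam afterwards. For fixed $b$, the variable $L_{n+i}$ is then a constant multiple of $L_n$. So (20) gives
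$$\mathbb E_{b,\pi'}\big[L_{n+i}|\varepsilon_{n+i}|_M^2\big]\ge m_{i-1}\,\mathbb E_{b,\pi'}L_{n+i}.$$
With expectations under $(\mu^{(N)},\pi')$, the terms of $\Psi_\infty(\mu^{(N)},\pi';g_N)$ with $j>n$ therefore sum to at least
$$-g_N\mathbb EL_n+\sum_{i\ge1}(m_{i-1}-g_N)\,\mathbb EL_{n+i}\ \ge\ -\Big(\hat g+\sum_{i\ge0}(\hat g-m_i)^+\Big)\mathbb EL_n.$$
The bracket is finite because $\hat g<m_\infty$, and it does not depend on $N$, $n$ or $\pi$. By (21),
$$\Psi_n(\mu^{(N)},\pi;g_N)\le\kappa\,\mathbb E_{\mu^{(N)},\pi}L_n.$$
Both sides depend on $\mu^{(N)}$ only through the law of $b_{0:n}$. Letting $N\to\infty$ along the subsequence proves (18). ∎

**Proof of Theorem 2(a).** Let $\sigma^{c\star}$ and $\sigma^{a\star}$ use $\mu^\star$ and $\pi^\star$ in every cycle. Put $X_k=\mathbb E|x_k|^2$, and let $\tilde J_K$ be (8) without its terminal term. In Cases A and C, if $J_K<\infty$, the derivation of (13) with the stationary matrices gives
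$$\tilde J_K=KJ^\star+\operatorname{tr}(S\Pi_0)-\mathbb E|x_K|_S^2+\sum_{k<K}\mathbb E|u_k+F\hat x_k|_\Lambda^2+\Omega_K,$$
where $\Omega_K=\sum_{k<K}\mathbb E(\ell_k-g^\star)$. Grouping the times by the start of their cycle, Lemma 1 gives
$$\Omega_K=\sum_{t<K}\mathbb E\big[\mathbf 1\{\gamma_{t-1}=1\}\,\Psi_{K-1-t}(\mu,\pi;g^\star)\big],$$
where $(\mu,\pi)$ is the pair that the lemma assigns to time $t$.

The events $\mathcal E^t_{K-1-t}$, $t<K$, partition $\{\gamma_{K-1}=0\}$. We can therefore sum the right sides of (18) and (19) by using Lemma 1 once more.

Under $\sigma^{c\star}$, (18) gives $\Omega_K\le\kappa\,\mathbb P(\gamma_{K-1}=0)\le\kappa$. Since $S\ge W$, the first bound in (15) follows.

Under $\sigma^{a\star}$, (19) and (11) give
$$\Omega_K\ge-\kappa\,\mathbb E\big[(1-\gamma_{K-1})(1+|e_{K-1}|^2)\big]\ge-\kappa(1+X_{K-1}).$$
Hence $\tilde J_K\ge KJ^\star-\kappa(1+X_{K-1}+X_K)$ whenever $J_K<\infty$.

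To prove the second bound in (15), we may assume $J_K\le KJ^\star$. Since $W>0$, this implies $\sum_{k\le K}X_k\le\kappa K$. The interval $(K-\sqrt K,K]$ contains at least $\sqrt K$ positive integers, so one of them, $K'$, satisfies $X_{K'-1}+X_{K'}\le\kappa\sqrt K$. Every stage cost is at least $-c_a$, and thus
$$J_K\ge\tilde J_{K'}-c_a\sqrt K\ge KJ^\star-\kappa\sqrt K.\qquad∎$$

**Proof of Theorem 2(b).** Permanent jamming is an even attack, and under it $L_j$ depends only on $b$. Lemma 1 and (11) therefore give $X_k\ge\mathbb E\operatorname{tr}f^{\tau_k}(\bar P)$.

For $i\le k$, the event $\{\tau_k>i\}$ contains $\{\theta_{k-i},\dots,\theta_k>\lambda_a\}$, which has probability $\beta^{i+1}$. Choose $\kappa_Q>0$ with $Q\ge\kappa_QI$. Then
$$X_k\ge\sum_{i=0}^k\mathbb P(\tau_k>i)\operatorname{tr}\big(A^iQ(A^i)^\top\big)\ge\kappa_Q\sum_{i=0}^k\beta^{i+1}\rho^{2i}\ge\kappa_Q\beta(k+1).$$
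Since $W>0$, it follows that $J_K/K\to\infty$. ∎

## Appendix C. Proof of Theorem 3

*Finiteness of $N$.* Let $v$ be a complex unit eigenvector of $A$ for an eigenvalue of modulus $\rho\ge1$. Since $A-BF$ is stable, $Fv\ne0$, and so $v^*Mv>0$. From $Q\ge\kappa_Qvv^*$ we obtain
$$m_j\ge\kappa_Q\,v^*Mv\sum_{i=0}^j\rho^{2i}-\operatorname{tr}(M\bar P)\ \longrightarrow\ \infty. \tag{22}$$

*The tail.* We have $Y=\sum_i\beta^{i+1}(A^i)^\top MA^i$ and $\Sigma_{j+i}=A^i\Sigma_j(A^i)^\top+\Sigma_{i-1}$. These give
$$\bar h_j=\frac{c_s-c_a-g}{\lambda_a}+\sum_{i\ge0}\beta^{i+1}m_{j+i}=c_s-c_a-g+\beta(m_j+\bar h_{j+1}). \tag{23}$$
For $j\ge N$ and $g\le\bar g$, monotonicity of $m_j$ yields
$$\lambda_a(m_j+\bar h_{j+1})\ge m_j+c_s-c_a-g>c_s+\lambda_ac_a/\Delta.$$
So the last line of (16) applies at $s=m_j+\bar h_{j+1}$. By (23), equation (17) then holds for every $j\ge0$.

*The root.* The slope of $T$ in $s$ lies in $[0,1]$, so $\varphi$ is continuous and nondecreasing. By backward induction, $h_0$ is continuous and strictly decreasing in $g$. Since $\varphi(0)=0$ and $m_N+h_{N+1}>0$, backward induction also gives $h_0(0)\ge0$.

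Next, $\varphi(s)\le c_s+\beta s$ for all $s$. For $s\ge0$ take $p=1$, and for $s<0$ note that $\varphi(s)=s$. With (23), backward induction gives $h_j\le\bar h_j+c_a/\lambda_a$. In particular,
$$h_0(g)\le(\bar g-g)/\lambda_a.$$
Hence $h_0$ has a unique zero $g\in[0,\bar g]$. Fix this $g$ and define $s_j=m_j+h_{j+1}(g)$.

By (23), $h_j\le h_{j+1}$ for $j\ge N$, and (17) carries this inequality back to $j=0$. So $h_j\ge h_0=0$, and $s_j$ is nondecreasing.

*Verification.* Let $\mu^\star$ and $\pi^\star$ draw their actions independently with probabilities $p(s_j)$ and $q(s_j)$. The plan $\pi^\star$ is even. Since $D=0$, the variable $L_j$ is independent of $\varepsilon_j$ under every pair $(\mu,\pi)$. Thus the $j$th term of $\Psi_n$, increased by $h_{j+1}\mathbb EL_j$, equals
$$\mathbb E\big[L_{j-1}\big(T(b_j,\alpha_j;s_j)-g\big)\big].$$

Under $\mu^\star$, the command $b_j$ is independent of $(L_{j-1},\alpha_j)$, because $d\ge1$. By (16) and (17), the expression is then at most $h_j\mathbb EL_{j-1}$. Under $\pi^\star$, the action $\alpha_j$ is independent of $(L_{j-1},b_j)$, and the expression is at least $h_j\mathbb EL_{j-1}$. Summing over $j\le n$ and using $h_0=0$, we obtain
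$$\Psi_n(\mu^\star,\pi;g)\le-h_{n+1}\mathbb E_{\mu^\star,\pi}L_n\le0,\qquad \Psi_n(b,\pi^\star;g)\ge-h_{n+1}\mathbb E_{b,\pi^\star}L_n.$$

Finally, $h_{n+1}\le\bar h_{n+1}+c_a/\lambda_a\le\kappa(1+\operatorname{tr}\Sigma_n)$. So (18) and (19) hold with $g$ in place of $g^\star$, and the proof of Theorem 2(a) gives (15) with this $g$. The value of the game is unique, and hence $g=g^\star$. ∎
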